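# From Compactness to Bounded Expansion: Imitation Games and Fixed Points in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

McLennan and Tourky proved Kakutani's theorem with an iteration that solves one imitation game per step. We give an iteration of this kind for a correspondence $F$ on a convex set of diameter at most one in Hilbert space. Compactness is replaced by a bound $k$ on the number of points of the graph that can pairwise violate a one-sided contraction inequality with modulus $1-\theta$ and tolerance $\theta\varepsilon^2$. All but $(2k/\theta\varepsilon)^{O(1/(\theta\varepsilon)^2)}$ iterates are then $20\varepsilon$-approximate fixed points, in any dimension. The bound counts evaluations of $F$, not running time. For small $\varepsilon$ and large $k$, every deterministic algorithm needs $k^{\Omega(1/\varepsilon)}$ evaluations. If the domain is closed, the values are closed and convex, and $I-F$ is pseudomonotone in the sense of Brezis, every weak accumulation point of the same iteration is a fixed point.

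**Keywords:** Kakutani's fixed point theorem, imitation games, oracle complexity, pseudomonotone operators, defensive forecasting.

## 1 Introduction

We extend the constructive form of Kakutani's theorem due to McLennan and Tourky (2005, Theorem 5) to a class of problems on noncompact domains. Their iteration applies to an upper semicontinuous correspondence $F$ with closed convex values on a compact convex subset $C$ of an inner product space. It observes an arbitrary $y_m\in F(x_m)$ and solves an imitation game to choose $x_{m+1}$ in the convex hull of the observations. All its accumulation points are fixed points.

Their argument rests on the iterates eventually coming close to earlier iterates. The resulting bound on the number of steps is a packing number of $C$. Without compactness, their iteration can fail even when $I-F$ is Lipschitz and strongly monotone (Example 4.2).

Throughout, $C$ is a nonempty convex subset of a real Hilbert space, with diameter at most one, and $F:C\twoheadrightarrow C$ has nonempty values. A point $x\in C$ is a *$\delta$-fixed point* if
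$$\operatorname{dist}\bigl(x,\ \operatorname{conv}\{y: y\in F(x'),\ x'\in C,\ \|x'-x\|\le\delta\}\bigr)\le\delta .$$
For an $L$-Lipschitz function $f$ this implies $\|f(x)-x\|\le (L+1)\delta$.

For $\theta,\varepsilon\in(0,1]$, call two points $(x,y)$ and $(x',y')$ of the graph of $F$ an *expansive pair* if
$$\langle y-y',x-x'\rangle>(1-\theta)\|x-x'\|^2+\theta\varepsilon^2. \tag{1}$$
The *expansion number* $k_F(\theta,\varepsilon)$ is the supremum of the sizes of subsets of the graph in which all pairs are expansive. It is finite when $C$ is compact and equals one for a contraction with modulus $1-\theta$. It is at most $n$ for a map that switches arbitrarily among $n$ such contractions.

We construct one iteration, independent of $\theta$, $\varepsilon$ and $k_F$. Like that of McLennan and Tourky, it uses one evaluation and one imitation game per step, and stays in the convex hull of the starting point and the observations. Of $C$ it needs only a starting point and the bound on the diameter.

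Our main result, Theorem 4, says that whenever $k=k_F(\theta,\varepsilon)$ is finite, all but
$$(2k/\theta\varepsilon)^{c/(\theta\varepsilon)^2}$$
iterates are $20\varepsilon$-fixed points, where $c$ is an absolute constant. No continuity is assumed. For fixed $\theta$ and $\varepsilon$ the bound is polynomial in $k$, and the constructive Kakutani theorem is a corollary.

Two further results accompany it. Theorem 8 shows that, for closed $C$ and closed convex values, the iteration accumulates weakly only at fixed points when $I-F$ is pseudomonotone. Theorem 10 shows that the degree of the polynomial must grow at least like $1/\varepsilon$ for every deterministic algorithm, even on continuous functions.

The proof of Theorem 4 has two parts. First, if $k$ is finite, any long list of points of the graph has a dense cluster in which nearly all the displacements $y-x$ point toward a common center, up to a small error. Second, we choose the iterates so that no one in a fixed population of bettors can get rich by predicting displacements. A large cluster of iterates that are not approximate fixed points would make some bettor rich.

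Section 2 reviews earlier work. Section 3 defines the iteration, and Section 4 proves the main theorem. Section 5 treats exact fixed points, Section 6 gives the lower bound, and Section 7 records limitations.

## 2 Historical Background

There are several classical substitutes for compactness in the theorem of Kakutani (1941). Darbo (1955) considered maps that reduce a measure of noncompactness, and Himmelberg, Porter and Van Vleck (1969) treated condensing correspondences. Browder (1965) treated nonexpansive maps. In Hilbert space these results are covered by the theory of pseudomonotone operators and operators of class $(S)_+$ (Brezis (1968), Browder and Hess (1972), Browder (1983)). The existence statements implied by Section 5 belong to that theory. Its usual proofs solve a family of finite dimensional problems exactly. What we add is an iteration using single evaluations, together with a bound on their number.

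Known bounds are mainly of two kinds. Simplicial methods, beginning with Scarf (1967), handle general maps in finite dimension. Their worst case cost is necessarily exponential in the dimension (Hirsch, Papadimitriou and Vavasis (1989), Chen and Deng (2008)).

Methods that avoid this cost impose a global inequality. Examples are monotonicity (Nemirovski (2004)), a Minty or weak Minty solution (Pethick et al. (2022), Anagnostides et al. (2025)), and mild expansion of all pairs (Diakonikolas (2025)). Burachik and Díaz Millán (2016) obtain convergence for set valued operators under a Minty assumption. Diakonikolas, Guzmán and Martínez-Rubio (2026) review the current bounds for fixed points.

Our hypothesis allows individual pairs to expand by any amount and does not require a Minty solution. It measures departure from monotonicity in the spirit of the games of fixed rank of Kannan and Theobald (2010), but involves no decomposition of $F$. We know of no earlier bound in terms of such a quantity.

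Several of our tools are borrowed. Choosing a point so that a bettor cannot gain is the defensive forecasting of Vovk, Takemura and Shafer (2005); see also Foster and Hart (2021) and Farina and Perdomo (2026). A market of traders described by continuous formulas appears in Garrabrant et al. (2016). We use the perceptron argument of Novikoff (1962), the device of listing a learner's mistakes from Ben-David, Pál and Shalev-Shwartz (2009), and Maurey's sampling argument (Pisier (1981)). Lemma 3 is modeled on the sunflower lemma of Erdős and Rado (1960).

## 3 From Imitation Games to an Iteration

An *I-equilibrium* of the imitation game with square matrix $(a_{ij})$ is a probability vector $\rho$ supported on the indices $i$ that maximize $\sum_j a_{ij}\rho_j$. Every imitation game has one (McLennan and Tourky (2005, Proposition 4)). The next lemma is their calculation.

**Lemma 1.** *Let $Q$ be a polytope, $G:Q\to Q$ continuous, and $\zeta>0$. An I-equilibrium of a suitable imitation game yields $x\in Q$ with $\|G(x)-x\|\le\zeta$.*

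*Proof.* Choose $\delta>0$ such that $\|G(p)-G(p')\|\le\zeta$ whenever $\|p-p'\|\le\delta$. Take a finite $\delta$-dense set $\{p_i\}\subset Q$, and let $\rho$ be an I-equilibrium for $a_{ij}=-\|p_i-G(p_j)\|^2$. Put $x=\sum_j\rho_jG(p_j)$. Then
$$\sum_j a_{ij}\rho_j=-\|p_i-x\|^2-\sum_j\rho_j\|x-G(p_j)\|^2 .$$
Thus $\rho$ is supported on points $p_j$ nearest to $x$, and each of these has $\|G(p_j)-G(x)\|\le\zeta$. ■

Place the origin at the starting point $x_1$, so that all points of $C$ have norm at most one. At date $m$ we choose $x_m$ and observe an arbitrary $y_m\in F(x_m)$. Write $u_m=y_m-x_m$.

Let $r_m(x)$ be the least $\delta\in[0,1]$ such that
$$\operatorname{dist}\bigl(x,\operatorname{conv}\{y_i:i<m,\ \|x_i-x\|\le\delta\}\bigr)\le\delta,$$
with $r_m(x)=1$ if there is none. The function $r_m$ is 1-Lipschitz and is determined by the data before date $m$. Each $x\in C$ is an $r_m(x)$-fixed point. Call $m$ a *$\delta$-date* if $r_m(x_m)>\delta$. When $\delta<0$, every date is a $\delta$-date.

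A *script* specifies a rational number $\delta$, a positive integer $M$, and the following two objects. In them $(x^i,y^i)$ denotes the observation at the $i$th $\delta$-date.

- A *target* $z$, which is the average of a finite list of points $x^i$ and $y^i$. Repetitions are allowed, and the empty list gives $0$.
- A *formula* $\psi(x)$, built from rational constants, $\|x\|^2$ and the products $\langle x,x^i\rangle$ by addition, multiplication, $\max$, $\exp$ and $t\mapsto1/\max\{1,t\}$.

Scripts are written in a fixed alphabet of $a$ symbols, with integers in binary.

A *bettor* is a script of length $\ell$ together with an integer $n\ge\ell$, such that the script mentions only indices $i\le n$. His initial capital is $(2a)^{-\ell}/(n(n+1))$. The initial capitals sum to at most one. He enters just after the $n$th $\delta$-date, if there is one. At each later date $m$ his *stake* is the continuous function
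$$\sigma(x)=\min\{\tfrac12,\psi(x)_+\}\cdot\min\{1,M(r_m(x)-\delta)_+\}.$$
By any given date, only finitely many bettors have entered.

**The iteration.** At date $m$, let $b$ range over the bettors who have entered, with capitals $V_b$, stakes $\sigma_b$ and targets $z_b$. On $Q_m=\operatorname{conv}\{x_1,y_1,\dots,y_{m-1}\}$ define
$$G_m(x)=x+\sum_bV_b\,\sigma_b(x)(z_b-x).$$
Use Lemma 1 to choose $x_m\in Q_m$ with $\|G_m(x_m)-x_m\|\le2^{-m}$. Observe $y_m\in F(x_m)$, and multiply each $V_b$ by
$$1+\sigma_b(x_m)\langle u_m,z_b-x_m\rangle .$$

**Lemma 2.** *The iteration is well defined. All capitals remain positive, and their sum never exceeds $2$.*

*Proof.* We use induction on $m$. All targets lie in $Q_m$, and $\sum_bV_b\sigma_b\le1$, so $G_m$ maps $Q_m$ into itself. Each multiplier is at least $1/2$. The total capital changes by $\langle u_m,G_m(x_m)-x_m\rangle\le2^{-m}$. ■

## 4 Approximate Fixed Points

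### 4.1 The densest cluster

Fix $\theta\in(0,1]$ and $\varepsilon\in(0,1/20]$ with $k=k_F(\theta,\varepsilon)<\infty$. Set
$$N=\frac{2k}{\theta\varepsilon},\qquad \tau=\frac\theta2,\qquad \beta=\frac\theta8,\qquad A=\lceil40\beta^{-2}\log N\rceil .$$
Let $(x_m,y_m)$, $1\le m\le T$, be any points of the graph of $F$, and let $\chi_m\in(0,1]$. Choose $z$ to maximize
$$\Phi(z)=\sum_m\chi_m\exp\Bigl(\frac{A}{\|x_m-z\|^2+\varepsilon^2}-\frac A{\varepsilon^2}\Bigr)$$
over $\operatorname{conv}\{x_1,\dots,x_T\}$. Projection onto this polytope increases no distance to an $x_m$, so $z$ maximizes $\Phi$ over the whole space.

Let $w_m\le1$ be the $m$th term of $\Phi(z)$. Write $w(E)=\sum_{m\in E}w_m$ and $W=\Phi(z)$. Finally, put
$$a_m=x_m-z,\quad d_m=\|a_m\|^2,\quad s_m=d_m+\varepsilon^2,\quad h_m=\operatorname{dist}(z,\operatorname{conv}\{x_i:i<m\}),$$
with $h_1=\infty$.

**Lemma 3.** *There is a set $E$ with $w(E)\le N^{-7}W+N$ such that every $m\notin E$ satisfies*
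$$\langle u_m,z-x_m\rangle\ge\tau(d_m-2\varepsilon^2)\qquad\text{and}\qquad h_m\le\beta s_m. \tag{2}$$

*Proof.* Divide the indices into *shells* $\{m:\lambda\le s_m<2\lambda\}$, where $\lambda=2^j\varepsilon^2\le2$ and $j\ge0$. There are at most $2+2\log_2(1/\varepsilon)\le N$ shells.

Let $\|e\|\le1$. Suppose $m$ is in shell $\lambda$ and $\langle e,a_m\rangle\ge\beta\lambda$. Replacing $z$ by $z+\beta\lambda e$ lowers $s_m$ by at least $\beta^2\lambda^2$, and so raises $1/s_m$ by at least $\beta^2/4$. This multiplies the $m$th term of $\Phi$ by at least $N^{10}$. Since $z$ is a maximizer,
$$w\{m\text{ in shell }\lambda:\langle e,a_m\rangle\ge\beta\lambda\}\le N^{-10}W. \tag{3}$$
Summing over shells gives
$$w\{m:\langle e,a_m\rangle>\beta s_m\}\le N^{-9}W. \tag{4}$$

Let $E_1$ be the set where the first inequality in (2) fails. Suppose that $i\in E_1$ and
$$\langle u_i,a_j\rangle\le\beta s_j,\qquad\langle a_i,a_j\rangle\le\beta s_j. \tag{5}$$
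Then
$$\langle u_i,x_j-x_i\rangle<\tau(d_i-2\varepsilon^2)+\beta s_j,$$
whereas
$$\tau(\|x_i-x_j\|^2-\varepsilon^2)\ge\tau(d_i-2\varepsilon^2)+\tau(1-2\beta)s_j .$$
Since $\beta\le\tau(1-2\beta)$, we obtain $\langle u_i,x_j-x_i\rangle<\tau(\|x_i-x_j\|^2-\varepsilon^2)$. If this also holds with $i$ and $j$ exchanged, the sum of the two inequalities is (1).

If $E_1\neq\emptyset$, draw $k+1$ indices independently from $E_1$, with probabilities proportional to $w_m$. By (4), a given ordered pair of draws violates (5) with probability at most $2N^{-9}W/w(E_1)$. Some pair must always violate (5). Otherwise we would have $k+1$ pairwise expansive points, necessarily distinct by (1). Hence
$$w(E_1)\le2k(k+1)N^{-9}W.$$

Let $E_2$ be the set where the second inequality in (2) fails, and let $m$ be its last element in shell $\lambda$. If $m>1$, let $e$ be the unit vector from $z$ toward the nearest point of $\operatorname{conv}\{x_i:i<m\}$. Then $\langle e,a_i\rangle\ge h_m>\beta\lambda$ for all $i<m$. By (3), the part of $E_2$ in this shell has weight at most $N^{-10}W+1$. Thus $w(E_2)\le N^{-9}W+N$.

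Take $E=E_1\cup E_2$, and note that $2k(k+1)+1\le N^2$. ■

### 4.2 The main theorem

The center $z$ depends on the whole run, so no bettor knows it in advance. The following proof shows that a few bettors with short scripts approximate it well enough.

**Theorem 4.** *There is an absolute constant $c$ with the following property. Let $C$ be a nonempty convex set of diameter at most one in a Hilbert space, and let $F:C\twoheadrightarrow C$ have nonempty values. For every run of the iteration and all $\theta,\varepsilon\in(0,1]$ with $k=k_F(\theta,\varepsilon)<\infty$,*
$$\#\{m:r_m(x_m)>20\varepsilon\}\le\Bigl(\frac{2k}{\theta\varepsilon}\Bigr)^{c/(\theta\varepsilon)^2}.$$
*Every other iterate is a $20\varepsilon$-fixed point, as certified by the earlier observations.*

*Proof.* There is nothing to prove if $\varepsilon\ge1/20$. Otherwise replace $\varepsilon$ by $1/\lfloor1/\varepsilon\rfloor$. This increases $\varepsilon$ by a factor of at most $20/19$ and does not increase $k$. It therefore suffices to count the $18\varepsilon$-dates when $1/\varepsilon$ is an integer and $\varepsilon\le1/20$.

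*Step 1: choice of dates.* Fix a finite horizon, and let $n(\delta)$ count the $\delta$-dates up to it. We may assume $n(18\varepsilon)\ge3$. Put $\delta_j=(17+2^{-j})\varepsilon$. Since $n$ is bounded, there is a least $j\ge0$ with $n(\delta_{j+1})\le2n(\delta_j)$, and then $2^j\le n(\delta_j)$. Set
$$\delta=\delta_{j+1},\qquad M=2^{j+1}/\varepsilon,\qquad T=n(\delta)\ge n(18\varepsilon).$$
Both $\delta$ and $M$ can be written with $O(\log(T/\varepsilon))$ symbols. We use only bettors with these parameters. They stake nothing outside the $\delta$-dates.

At each $\delta$-date put $\chi_m=\min\{1,M(r_m(x_m)-\delta)\}$. Now renumber the $\delta$-dates up to the horizon as $1,\dots,T$. Since $\chi_m=1$ at every $\delta_j$-date, $\sum_m\chi_m\ge T/2$. Apply Lemma 3 to these data, retaining its notation. We have
$$W\ge\tfrac12Te^{-A/\varepsilon^2}. \tag{6}$$
Because $\delta>17\varepsilon$, the definition of $r_m$ also gives
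$$d_m\le25\varepsilon^2\ \Longrightarrow\ \operatorname{dist}\bigl(z,\operatorname{conv}\{y_i:i<m,\ d_i\le25\varepsilon^2\}\bigr)>12\varepsilon. \tag{7}$$

Write $O^*(1)$ for a quantity bounded by $(N\log T)^{c'}$, where $c'$ is an absolute constant that may vary between occurrences. We will show that $W=O^*(1)$.

*Step 2: the betting inequality.* Call a sequence of numbers $\psi_m$, or of targets $z_m$, *scripted* if $\{1,\dots,T\}$ can be cut into $O^*(1)$ intervals with the following property. On each interval, $\psi_m$ is the value at $x_m$ of one formula, or $z_m$ is one target. This formula or target has length $O^*(1)$ and mentions only dates preceding the interval. The intervals and scripts may be chosen in hindsight. Passing to a common refinement shows that the product of two scripted sequences of numbers is scripted.

Let $\eta=\tau\varepsilon^2/100$. If $\psi_m\in[0,1]$ and $z_m$ are scripted, then
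$$\sum_m\chi_m\psi_m\langle u_m,z_m-x_m\rangle\le\eta\sum_m\chi_m\psi_m+O^*(1). \tag{8}$$

To see this, let $\gamma=1/\lceil1/\eta\rceil$ and consider one interval of a common refinement. The script with its target and $\gamma$ times its formula has length $\ell=O^*(1)$. Discard the dates $m\le\ell$, which changes the left side by at most $\ell$. Some bettor with this script enters just before the rest of the interval. His stakes there are $\gamma\chi_m\psi_m$, and his initial capital $V$ satisfies $\log(2/V)=O^*(1)$. By Lemma 2 and the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, sums over the rest of the interval satisfy
$$\gamma\sum\chi_m\psi_m\langle u_m,z_m-x_m\rangle-\gamma^2\sum\chi_m\psi_m\le\log(2/V).$$
Dividing by $\gamma$ and summing over the intervals proves (8).

*Step 3: scripting the weights.* Let $\alpha=\varepsilon^4/(6A)$. Start with $q=0$ and pass through the dates in order. Whenever $|\langle x_m,z-q\rangle|>\alpha$, replace $q$ by $q\pm\alpha x_m$, using the sign of this inner product. Each update lowers $\|z-q\|^2$ by at least $\alpha^2$, so there are at most $\alpha^{-2}$ updates.

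Between updates, let $\hat d_m=\|x_m\|^2-2\langle x_m,q\rangle+c_0$, where $c_0$ is a multiple of $\alpha$ within $\alpha$ of $\|z\|^2$. Make each update date an interval by itself, and there let $\hat d_m$ be a multiple of $\alpha$ within $\alpha$ of $d_m$. Then $\hat d_m$ is scripted and $|\hat d_m-d_m|\le3\alpha$. It follows that
$$\psi_m=\exp\Bigl(\frac{A}{\max\{\hat d_m+\varepsilon^2,\varepsilon^2\}}-\frac A{\varepsilon^2}\Bigr)\in(0,1]$$
is scripted. Its exponent is within $3\alpha A/\varepsilon^4=1/2$ of the exponent in $w_m$. Hence $\varphi_m=\chi_m\psi_m$ lies between $w_m/2$ and $2w_m$. With $S=\sum_m\varphi_m$, Lemma 3 gives
$$W\le2S,\qquad\sum_{m\in E}\varphi_m\le4N^{-7}S+2N\le\eta S+2N. \tag{9}$$

*Step 4: betting on the center.* Cut $\{2,\dots,T\}$ into $O^*(1)$ intervals on which the nonincreasing sequence $h_m\in[0,1]$ varies by at most $\beta\varepsilon^2/2$. At the start of each interval, consider the point nearest to $z$ in the convex hull of the earlier $x_i$.

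A convex combination of vectors of norm at most one is within $n^{-1/2}$ of an average of $n$ of them, since independent sampling has mean square error at most $1/n$. Taking $n=\lceil4/(\beta\varepsilon^2)^2\rceil$ and $z_1=0$, we obtain scripted targets with $\|z_m-z\|\le h_m+\beta\varepsilon^2$.

For $m\notin E$, (2) now gives
$$\langle u_m,z_m-x_m\rangle\ge\tau(d_m-2\varepsilon^2)-2\beta s_m=\tfrac\tau2(d_m-5\varepsilon^2).$$
For $m\in E$ the same lower bound holds after subtracting $2$. By (8) and (9),
$$\tfrac\tau2\sum_m\varphi_m(d_m-5\varepsilon^2)\le3\eta S+O^*(1).$$
Thus $\sum_m\varphi_md_m\le6\varepsilon^2S+O^*(1)$, and Markov's inequality yields
$$\sum_{m:\,d_m\le16\varepsilon^2}\varphi_m\ge S/2-O^*(1). \tag{10}$$

*Step 5: betting on the values.* Pass in order through the dates with $d_m\le25\varepsilon^2$, maintaining an initially empty list $J$ and the vector $v=\sum_{i\in J}(y_i-z)$. Let the target $b_m$ be the average of the $y_i$ listed before date $m$. Add $m$ to $J$ if $J$ is empty or $\langle y_m-z,v\rangle<6\varepsilon\|v\|$.

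An addition raises $\|v\|^2$ by at most $12\varepsilon\|v\|+1$. It therefore raises $\|v\|$ by at most $7\varepsilon$ when $\|v\|\ge1/(2\varepsilon)$, and by at most $1$ in any case. Hence $\|v\|\le1/\varepsilon+7\varepsilon|J|$ throughout. Just before an addition, (7) gives $\|v\|\ge12\varepsilon|J|$. The final list thus has at most $1+\varepsilon^{-2}$ elements, and $b_m$ is scripted.

If $d_m\le25\varepsilon^2$ and $m$ is never added, then (7) gives
$$\langle u_m,b_m-z\rangle=\langle y_m-z,b_m-z\rangle-\langle a_m,b_m-z\rangle\ge(6\varepsilon-5\varepsilon)\|b_m-z\|\ge12\varepsilon^2 .$$
If also $m\notin E$, then (2) implies $\langle u_m,b_m-x_m\rangle\ge11\varepsilon^2$.

The scripted factor $\min\{1,(24-\hat d_m/\varepsilon^2)_+\}$ is one when $d_m\le16\varepsilon^2$ and zero when $d_m>25\varepsilon^2$. Multiply $\psi_m$ by this factor and apply (8) with targets $b_m$. Using (9) for the exceptional dates and (10) for the total weight, we get
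$$11\varepsilon^2\bigl(S/2-O^*(1)\bigr)\le3\eta S+O^*(1).$$
Hence $S=O^*(1)$, and so $W=O^*(1)$.

By (6), $T\le e^{A/\varepsilon^2}(N\log T)^{c'}$. Since $(\log T)^{c'}=O(\sqrt T)$ and $A=O(\theta^{-2}\log N)$, we conclude that $T\le N^{c/(\theta\varepsilon)^2}$. This bound does not depend on the horizon. ■

The conclusion of McLennan and Tourky's theorem follows for the new iteration.

**Corollary 5.** *Let $C$ be a nonempty compact convex subset of an inner product space, scaled to have diameter at most one. If $F$ is upper semicontinuous with closed convex values, then every accumulation point of the iteration is a fixed point.*

*Proof.* Work in the completion of the space. An expansive pair has $\|x-x'\|>\theta\varepsilon^2$, so all expansion numbers are finite. By Theorem 4, $r_m(x_m)\to0$.

Let $x_m\to p$ along a subsequence, and let $\zeta>0$. Eventually $F$ maps all points within $r_m(x_m)$ of $x_m$ into the $\zeta$-neighborhood of $F(p)$, which is convex. Hence $\operatorname{dist}(p,F(p))\le\zeta$. ■

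The case $\theta=0$, which includes nonexpansive maps, is handled by damping.

**Corollary 6.** *Let $0<\varepsilon<1$. Suppose no $k+1$ points of the graph of $F$ pairwise satisfy $\langle y-y',x-x'\rangle>\|x-x'\|^2+\varepsilon^3$. If the iteration is applied to $(1-\varepsilon)F+\varepsilon x_1$, then all but $(2k/\varepsilon^2)^{c/\varepsilon^4}$ iterates are $21\varepsilon$-fixed points of $F$.*

*Proof.* At $\theta=\varepsilon$ the damped correspondence has expansion number at most $k$. Damping moves each convex combination of values by at most $\varepsilon$. ■

### 4.3 Examples

**Example 4.1.** Suppose $F(x)\subset\{f_1(x),\dots,f_n(x)\}+D$, where each $f_i$ satisfies
$$\langle f_i(x)-f_i(x'),x-x'\rangle\le(1-\theta)\|x-x'\|^2,$$
and $D$ is covered by $\ell$ sets of diameter at most $\theta\varepsilon^2$. Two points of the graph that use the same $f_i$ and the same covering set do not satisfy (1). Hence $k_F(\theta,\varepsilon)\le n\ell$. The iteration is not told the $f_i$, the set $D$, or which branch produced an observation. ■

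**Example 4.2.** Let $e_1,e_2,\dots$ be the standard basis of $\ell_2$, and let
$$\Sigma=\{t\in\ell_2:t_j\ge0,\ \textstyle\sum_jt_j\le1\},\qquad f(t)=\sum_jt_j^{3/2}e_{j+1}.$$
This is a $3/2$-Lipschitz map of $\Sigma$ into itself. For $t\in\Sigma$ and $v\in\ell_2$,
$$\tfrac32\sum_j\sqrt{t_j}\,v_jv_{j+1}\le\tfrac32\Bigl(\sum_{j\text{ odd}}v_j^2\sum_{j\text{ even}}v_j^2\Bigr)^{1/2}\le\tfrac34\|v\|^2.$$
Integrating along segments gives $\langle f(t)-f(t'),t-t'\rangle\le\frac34\|t-t'\|^2$. After scaling $\Sigma$ to diameter one, $k_f(1/4,\varepsilon)=1$ for every $\varepsilon$, so Theorem 4 applies.

Now start McLennan and Tourky's iteration at $e_1$. The point $f(e_m)=e_{m+1}$ is equidistant from $e_1,\dots,e_m$, so the newest pure strategy is always an I-equilibrium. Selecting it, as they do in their Propositions 11 and 12, gives $x_m=e_m$. This sequence has no norm accumulation point, and every residual equals $\sqrt2$. ■

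## 5 Exact Fixed Points

In this section $C$ is closed and $F$ has closed convex values. Consider sequences $y_n\in F(x_n)$, with $u_n=y_n-x_n$, such that
$$x_n\rightharpoonup p,\qquad\liminf\langle u_n,x_n-p\rangle\ge0. \tag{11}$$
The following conditions say that $I-F$ is, respectively, pseudomonotone and of class $(S)_+$.

- **(P)** Whenever (11) holds, for each $z\in C$ there is $y\in F(p)$ with $\liminf\langle u_n,z-x_n\rangle\ge\langle y-p,z-p\rangle$.
- **(S)** Whenever (11) holds, $x_n\to p$ in norm.

Condition (P) holds for continuous functions $f$ with $I-f$ monotone (Brezis (1968)), and in particular for nonexpansive maps.

Fix a run of the iteration, and let $K$ be the closed convex hull of all the $x_m$ and $y_m$. The weak topology on $K$ is compact and metrizable.

**Lemma 7.** *Suppose $x_m\rightharpoonup p$ and $\|x_m\|^2\to R$ along a subsequence. For each $z\in K$ there is a subsequence with the same two limits along which $\limsup\langle u_m,z-x_m\rangle\le0$.*

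*Proof.* Put $D_j(x)=|\|x\|^2-R|+\sum_{i\le j}|\langle x-p,x_i\rangle|$. The bounded vectors $x_m-p$ lie in the closed span of the $x_i$. It therefore suffices to find, for each $j$, infinitely many $m$ with $D_j(x_m)<1/j$ and $\langle u_m,z-x_m\rangle<1/j$.

Suppose there are only finitely many. Choose a target within $1/(2j)$ of $z$. Replace the constants in $D_j$ by rationals to get a formula $\tilde D$ within $1/(8j)$ of $D_j$. Consider a bettor who enters sufficiently late, with this target, $\delta=-1$, $M=1$ and formula $1/(2j)-\tilde D$.

He stakes only when $D_j(x_m)<1/j$, and then gains at least $1/(2j)$ per unit staked. His stake is at least $1/(4j)$ infinitely often. His capital is therefore unbounded, contrary to Lemma 2. ■

**Theorem 8.** *Let $C$ be closed, and let $F$ have closed convex values.*

*(a) If (P) holds, every weak accumulation point of the iteration is a fixed point.*

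*(b) If $F$ is upper semicontinuous and (S) holds, the iterates form a relatively norm compact set, and all their accumulation points are fixed points.*

*(c) Condition (S) holds if for each $\varepsilon\in(0,1]$ there is a $\theta\in(0,1]$ with $k_F(\theta,\varepsilon)<\infty$.*

*Proof.* (a) Let $p$ be a weak accumulation point. Along every subsequence with $x_m\rightharpoonup p$,
$$\liminf\langle u_m,p-x_m\rangle\ge0. \tag{12}$$
Otherwise a further subsequence would satisfy (11) and contradict (P) with $z=p$.

Let $Y$ be the set of weak limits of $y_m$ along subsequences with $x_m\rightharpoonup p$ and $\langle u_m,p-x_m\rangle\to0$. It is nonempty by (12) and Lemma 7 with $z=p$.

Suppose $p\notin F(p)$, and let $q$ be the point of $F(p)$ nearest to $p$. By (P) with $z=q$, every $y\in Y$ satisfies $\langle y-p,q-p\rangle\ge\|q-p\|^2$. Hence the point $b\in\overline{\operatorname{conv}}\,Y\subset K$ nearest to $p$ differs from $p$, and
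$$\langle y-p,b-p\rangle\ge\|b-p\|^2>0\qquad(y\in Y). \tag{13}$$

Apply Lemma 7 with $z=p+(b-p)/j$. In view of (12), the resulting subsequence has
$$\limsup\langle u_m,b-p\rangle\le0,\qquad\limsup|\langle u_m,p-x_m\rangle|\le1/j .$$
A diagonal choice as $j\to\infty$ produces $y\in Y$ with $\langle y-p,b-p\rangle\le0$, contrary to (13).

(b) Every subsequence has a further subsequence with $x_m\rightharpoonup p$ and $\|x_m\|^2\to R$. Lemma 7 with $z=p$ gives another subsequence with these limits that satisfies (11). By (S), $R=\|p\|^2$, so the former subsequence also converges in norm.

It remains to verify (P). If (11) holds, then $x_n\to p$, and upper semicontinuity gives $\operatorname{dist}(y_n,F(p))\to0$. Thus (P) holds with $y$ a minimizer of $\langle\cdot,z-p\rangle$ on the weakly compact set $F(p)$.

(c) Suppose (11) holds and, after passing to a subsequence, $\|x_n-p\|\to\varepsilon>0$ and $u_n\rightharpoonup u$. The sequences $x_n-p$ and $u_n-u$ are weakly null. For any $\zeta>0$ we can therefore choose a subsequence on which, for all $i\ne j$,
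$$\langle u_i-u_j,x_i-x_j\rangle\ge-\zeta,\qquad\|x_i-x_j\|^2\ge2\varepsilon^2-\zeta .$$
For $\zeta<\theta\varepsilon^2/2$ all these pairs satisfy (1). Hence $k_F(\theta,\varepsilon)=\infty$ for every $\theta$. ■

## 6 Long Computations

We now show that the exponent in Theorem 4 cannot be bounded independently of $\varepsilon$. We use the following theorem of Lin and Sternfeld (1985): a convex subset of a normed space that is not totally bounded has a Lipschitz self-map $g$ with $\inf_t\|g(t)-t\|>0$.

Let $\Sigma$ be as in Example 4.2, and put $e_0=0$.

**Lemma 9.** *There are an integer $n\ge2$ and a labeling $\kappa:\Sigma\to\{0,1,2,\dots\}$ with the following property. For every $t\in\Sigma$, the set*
$$I(t)=\{\kappa(t'):t'\in\Sigma,\ \|t'-t\|_\infty\le1/n\}$$
*has at most $n$ elements, and $\|t''-t\|_\infty>1/n$ for all $t''\in\operatorname{conv}\{e_j:j\in I(t)\}$.*

*Proof.* Take $g:\Sigma\to\Sigma$ as above, put $v(t)=g(t)-t$, and choose $\alpha>0$ with $\|v(t)\|^2\ge8\alpha$ for all $t$. If some coordinate of $v(t)$ is at least $2\alpha$, let $\kappa(t)$ index a largest coordinate. Otherwise let $\kappa(t)=0$. In both cases $\langle v(t),e_{\kappa(t)}\rangle\ge\langle v(t),g(t)\rangle-2\alpha$, so
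$$\langle v(t),e_{\kappa(t)}-t\rangle\ge6\alpha .$$

On $\Sigma$ we have $\|t-t'\|^2\le2\|t-t'\|_\infty$. Since $v$ is Lipschitz, the following holds for all large $n$, uniformly in $t$: each $j\in I(t)$ satisfies $\langle v(t),e_j-t\rangle\ge\alpha$, and either $j=0$ or $v_j(t)\ge\alpha$. As $\|v(t)\|^2\le2$, it follows that $|I(t)|\le1+2/\alpha^2$ and $\|t''-t\|_\infty\ge\alpha^2/4$. Any sufficiently large $n$ will do. ■

**Theorem 10.** *There are absolute constants $c_1,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\theta\in(0,1]$ and $k\ge(\theta\varepsilon)^{-6}$. There is a simplex $C$ of diameter one such that every deterministic algorithm making at most $k^{c_1/\varepsilon}$ evaluations fails to output a $20\varepsilon$-fixed point of some continuous $f:C\to C$ with $k_f(\theta,\varepsilon)\le k$. The algorithm may know $C$, $\theta$, $\varepsilon$ and $k$.*

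*Proof.* Take $n$ and $\kappa$ from Lemma 9. Set
$$\delta=30\varepsilon,\qquad s=\lfloor1/(12n\delta)\rfloor,\qquad d=\lfloor s/(16n^2)\rfloor,$$
and choose a prime $p\in[\sqrt k/2,\sqrt k]$. For small $\varepsilon_0$ we have $1\le d\le s\le p$.

Let $\Delta$ be the standard simplex whose vertices are a symbol $*$ and the pairs in $\{1,\dots,s\}\times\mathbb F_p$. We take $C=\Delta/\sqrt2$, but work in $\Delta$. There it suffices to prevent the algorithm from finding a $\delta$-fixed point.

*Blocks.* A *block* is the graph, over $\{1,\dots,s\}$, of a polynomial over $\mathbb F_p$ of degree less than $d$. There are $p^d$ blocks, and any two share fewer than $d$ vertices. In a family of at most $4n$ blocks, each therefore has at least $s(1-\frac1{4n})$ *private* vertices, belonging to no other member of the family.

For a block $B$ and $x\in\Delta$, put $\mu_B(x)=s\min_{\omega\in B}x_\omega$. Call $B$ *active* at $x$ if $\mu_B(x)>\frac1{2n}$. Counting private vertices gives $(1-\frac1{4n})\sum_B\mu_B(x)\le1$ for every family of at most $4n$ blocks. Hence fewer than $4n$ blocks are active at $x$, and their values $\mu_B(x)$ sum to at most $1+\frac1{2n}$.

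*The answers.* As queries arrive, we assign distinct blocks $B_j$ to some labels $j\ge1$. Define $t(x)$ by $t_j(x)=(\mu_{B_j}(x)-\frac1{2n})_+$ for assigned labels, and $t_j(x)=0$ otherwise. By the preceding paragraph, $t(x)\in\Sigma$.

Give a query $x$ the label $j=\kappa(t(x))$. If $j=0$, answer $*$. If $j\ge1$ has no block yet, assign it an unused block that is inactive at all queries so far, including $x$. For $j\ge1$, answer the vertex of $B_j$ at which $x$ is smallest, breaking ties in a fixed order.

New assignments do not change $t$ at past queries, so repeated queries receive the same answer. Treat the algorithm's output as one last query. The procedure can handle $\lfloor p^d/(4n)\rfloor$ queries. Since $p\ge k^{1/4}$ and $d=\Omega(1/\varepsilon)$, this number exceeds $k^{c_1/\varepsilon}+1$ for suitable $c_1$ and $\varepsilon_0$.

*Claim.* No $b\in\Delta$ is a convex combination of answers to queries within distance $3\delta$ of $b$.

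Suppose $b$ is such a point. Compute $t=t(b)$ with the final assignment, and let $J$ be the set of labels of these queries. Each such query $x$ has $\|t(x)-t\|_\infty\le3s\delta\le1/n$, so $J\subset I(t)$.

Attribute each vertex in the support of $b$ to the label of one of these queries that returned it. Let $\pi_j$ be the total weight in $b$ attributed to $j$. Then $t''=\sum_{j\in J}\pi_je_j$ lies in $\operatorname{conv}\{e_j:j\in I(t)\}$.

Let $j\in J$, $j\ne0$. A vertex $\omega$ attributed to $j$ satisfies $b_\omega\le\min_{\omega'\in B_j}b_{\omega'}+6\delta$. A private vertex of $B_j$, relative to the blocks with labels in $J$, can be attributed only to $j$. Therefore
$$\mu_{B_j}(b)-\tfrac1{4n}\le\pi_j\le\mu_{B_j}(b)+\tfrac1{2n},$$
which gives $|\pi_j-t_j|\le1/n$.

If an assigned label $j$ is not in $J$, then $B_j$ has a vertex outside all blocks with labels in $J$. Thus $t_j=0$. Altogether $\|t''-t\|_\infty\le1/n$, contrary to Lemma 9. This proves the claim.

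*The function.* Let $x^*$ be the output and $y^*$ its answer. Surround the distinct queries by disjoint balls of radius less than $\delta$. Let $f=y^*$ outside these balls. Inside each ball, interpolate radially from the answer at its center to $y^*$ at its boundary. Then $f$ is continuous and agrees with all the answers.

The values of $f$ within $\delta$ of $x^*$ lie in the convex hull of the answers to queries within $2\delta$ of $x^*$. By the claim, this hull has no point within $\delta$ of $x^*$. So $x^*$ is not a $\delta$-fixed point.

After scaling, the range of $f$ lies in $sp$ edges of length one. An expansive pair has $\|y-y'\|>\theta\varepsilon^2$. Hence
$$k_f(\theta,\varepsilon)\le\frac{2sp}{\theta\varepsilon^2}\le\frac{\sqrt k}{\theta\varepsilon^3}\le k. \qquad ■$$

## 7 Concluding Remarks

For fixed $\theta$ and $\varepsilon$, the number of evaluations needed to find a $20\varepsilon$-fixed point on a convex set of diameter one is polynomial in the expansion number. For deterministic algorithms and small $\varepsilon$, the best possible degree lies between constant multiples of $1/\varepsilon$ and $1/(\theta\varepsilon)^2$. We have not closed this gap.

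The iteration is not proposed as a practical method. The number of bettors grows exponentially with the date, and we give no efficient bound on the work between evaluations. For monotone problems, and in small dimension, the specialized methods of Section 2 have better bounds. It remains open whether Theorem 4 can be achieved with running time polynomial in $k$.

## References

I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Proc. COLT*, 2009.

H. Brezis. Équations et inéquations non linéaires dans les espaces vectoriels en dualité. *Ann. Inst. Fourier*, 18:115–175, 1968.

F. E. Browder. Fixed-point theorems for noncompact mappings in Hilbert space. *Proc. Nat. Acad. Sci. U.S.A.*, 53:1272–1276, 1965.

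F. E. Browder. Fixed point theory and nonlinear problems. *Bull. Amer. Math. Soc.*, 9:1–39, 1983.

F. E. Browder and P. Hess. Nonlinear mappings of monotone type in Banach spaces. *J. Funct. Anal.*, 11:251–294, 1972.

R. S. Burachik and R. Díaz Millán. A projection algorithm for non-monotone variational inequalities. arXiv:1609.09569, 2016.

X. Chen and X. Deng. Matching algorithmic bounds for finding a Brouwer fixed point. *J. ACM*, 55(3):13, 2008.

G. Darbo. Punti uniti in trasformazioni a codominio non compatto. *Rend. Sem. Mat. Univ. Padova*, 24:84–92, 1955.

J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. Preprint, 2025.

J. Diakonikolas, C. Guzmán, and D. Martínez-Rubio. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196, 2026.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35:85–90, 1960.

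G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592, 2026.

D. P. Foster and S. Hart. Forecast hedging and calibration. *J. Polit. Econ.*, 129:3447–3490, 2021.

S. Garrabrant, T. Benson-Tilsen, A. Critch, N. Soares, and J. Taylor. Logical induction. arXiv:1609.03543, 2016.

C. J. Himmelberg, J. R. Porter, and F. S. Van Vleck. Fixed point theorems for condensing multifunctions. *Proc. Amer. Math. Soc.*, 23:635–641, 1969.

M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 5:379–416, 1989.

S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8:457–459, 1941.

R. Kannan and T. Theobald. Games of fixed rank: a hierarchy of bimatrix games. *Economic Theory*, 42:157–173, 2010.

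P. K. Lin and Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. *Proc. Amer. Math. Soc.*, 93:633–639, 1985.

A. McLennan and R. Tourky. From imitation games to Kakutani. Manuscript, October 17, 2005.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15:229–251, 2004.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher. Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. In *Proc. ICLR*, 2022.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, exposé 5, 1981.

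H. E. Scarf. The approximation of fixed points of a continuous mapping. *SIAM J. Appl. Math.*, 15:1328–1343, 1967.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *Proc. AISTATS*, 2005.
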